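# The precedence constrained knapsack problem: A short proof that shrinking is safe

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the shrinking theorem of Espinoza, Goycoolea and Moreno (2015) for the precedence constrained knapsack problem, with an acyclic precedence graph and non-negative weights. The theorem concerns the instance obtained by contracting the canonical partition of a fractional point. It maps every weight-balanced valid inequality of that instance to an equally violated valid inequality of the original one. Our proof observes that a smallest counterexample can itself be shrunk, for the same reason that the fractional point can. We also deduce that shrinking preserves the largest violation of a cut, and that some maximally violated inequality is weight-balanced.

*Keywords:* Precedence constrained knapsack problem; Shrinking; Separation problem; Break-points

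## 1. Introduction

Let $G=(V,A)$ be an acyclic directed graph with vertex weights $a\ge 0$, and let $b\ge 0$. The precedence constrained knapsack problem (PCKP) asks for the maximum of a linear function over the 0/1 points of

$$P(G,a,b)=\{x\in[0,1]^V:\ ax\le b,\ \ x_i\le x_j\ \ \forall (i,j)\in A\}.$$

The problem is strongly NP-hard [8], and very large instances occur inside scheduling models for open pit mines.

Earlier work has followed two main lines. The first is algorithmic. Bienstock and Zuckerberg [1] solve linear relaxations of large precedence constrained problems, and Dose et al. [4] describe optimal solutions of the PCKP relaxation by grouping items. The second is polyhedral. Boyd [3], Park and Park [9] and van de Leensel et al. [10] study cover inequalities and their lifting, while Boland et al. [2] obtain facets from cliques. Hojny et al. [7] survey knapsack polytopes in general.

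Espinoza, Goycoolea and Moreno [5] showed that a point $x^*\in P(G,a,b)$ can be separated in a contracted graph. They single out certain vertices, the *break-points* of $x^*$, and merge the vertices that are reached by the same break-points. Valid inequalities pass easily to the shrunken instance. Their main result [5, Theorem 22] goes in the opposite direction: a valid inequality of the shrunken instance whose positive coefficients lie on break-points yields an equally violated valid inequality of the original instance.

Their proof is the only earlier one we know of. From an arbitrary feasible point it builds two auxiliary vectors, one in each instance, and verifies four claims about them. The longest claim is that the second vector is feasible. It requires comparing sets of break-points along the arcs of the contracted graph, followed by a separate estimate for the knapsack constraint.

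In this article we prove the theorem without these vectors and verifications. The new step is to consider the break-points of an *integer* point. To state the theorem at all, one must know that $x^*$ is constant on each merged set. The argument for that fact works for any point whose break-points are among those of $x^*$, and a counterexample with the fewest ones is such a point. It is therefore already a point of the shrunken instance, where the inequality holds by hypothesis.

The notions of break-point, weight-balanced inequality and canonical partition come from [5]. So do the backward walk in Section 3 [5, Proposition 12] and the idea of switching off variables outside the break-points, which appears in step (c) of the original proof. Choosing a smallest solution is a standard device for the maximum closure problem (see [6] for background on that problem), and it serves another purpose in [5, Theorem 23]. Everything we use is proved below.

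Section 2 fixes the notation. Section 3 contains the counterexample argument, and Section 4 derives the shrinking theorem. Section 5 draws the consequences for maximally violated inequalities, and Section 6 closes with two remarks.

## 2. Definitions and assumptions

**Definition 1.** An *instance* $(G,a,b)$ consists of a finite non-empty directed graph $G=(V,A)$, a vector $a\in\mathbb R_+^V$ and a number $b\ge0$. It is *acyclic* if $G$ has no directed cycle. Its *feasible points* are the elements of $P(G,a,b)\cap\{0,1\}^V$. An inequality is *valid* if every feasible point satisfies it.

Every instance meeting the working assumptions of [5, Definition 4] is an acyclic instance. The remaining assumptions made there, such as transitivity of $A$, are not needed for the shrinking theorem.

We write $y(S)=\sum_{i\in S}y_i$. A vertex $k$ *reaches* $i$ if there is a directed path from $k$ to $i$, possibly of length zero. In that case $x_k\le x_i$ for all $x\in P(G,a,b)$.

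**Definition 2.** The set of *break-points* of a point $x\in P(G,a,b)$, integral or not, is

$$B[x]=\{k\in V:\ x_j<x_k\ \text{ for every arc }(j,k)\in A\}.$$

It includes every vertex that no arc enters. An inequality $\alpha x\le\beta$ is *weight-balanced* with respect to $x^*\in P(G,a,b)$ if $\alpha_k\le0$ for all $k\notin B[x^*]$.

**Definition 3.** Given $x^*\in P(G,a,b)$, two vertices belong to the same *class* if they are reached by exactly the same elements of $B[x^*]$. The classes form the *canonical partition* $\mathcal S$ of $V$.

## 3. Weight-balanced inequalities

Let $(G,a,b)$ be an acyclic instance and let $x\in P(G,a,b)$. A vertex outside $B[x]$ is entered by an arc whose two ends have the same $x$-value. If we follow such arcs backwards, acyclicity forces us to stop in $B[x]$. Thus

$$\text{every } i\in V \text{ is reached by some } k\in B[x] \text{ with } x_k=x_i. \tag{1}$$

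**Lemma 4.** *Let $(G,a,b)$ be an acyclic instance and let $x,x^*\in P(G,a,b)$. If $B[x]\subseteq B[x^*]$, then $x$ is constant on each class of the canonical partition of $x^*$. In particular, so is $x^*$.*

**Proof.** Let $i$ and $j$ lie in the same class, and take $k$ for $i$ as in (1). Since $k\in B[x^*]$ reaches $i$, it also reaches $j$. Hence $x_i=x_k\le x_j$, and equality follows by symmetry. □

**Proposition 5.** *Let $(G,a,b)$ be an acyclic instance, and let $\alpha x\le\beta$ be weight-balanced with respect to $x^*\in P(G,a,b)$. If the inequality holds at all feasible points that are constant on each class, then it is valid.*

**Proof.** Suppose not, and let $x$ be a violating feasible point with the fewest ones. By hypothesis $x$ is non-constant on some class, so Lemma 4 gives a vertex $k\in B[x]\setminus B[x^*]$.

Because $k\notin B[x^*]$, we have $\alpha_k\le0$ and at least one arc enters $k$. Because $k\in B[x]$, every arc $(j,k)$ has $x_j=0$ and $x_k=1$. Lowering $x_k$ to $0$ therefore respects all precedence constraints, does not increase $ax$, and does not decrease $\alpha x$. This gives a violating feasible point with fewer ones, a contradiction. □

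## 4. The shrinking theorem

**Definition 6.** The instance $(\bar G,\bar a,b)$ obtained by *shrinking* $\mathcal S$ has vertex set $\mathcal S$ and weights $\bar a_S=a(S)$. For distinct classes $S$ and $T$, it has an arc $(S,T)$ whenever some arc of $G$ goes from $S$ to $T$.

Shrinking amounts to substituting a single variable $z_S$ for all the variables $x_i$ with $i\in S$. The knapsack constraint becomes $\bar az\le b$. The precedence constraints between classes become those of $\bar G$, and the ones inside a class become trivial. So whenever $x_i=z_S$ for all $i\in S\in\mathcal S$, we have

$$x\in P(G,a,b)\iff z\in P(\bar G,\bar a,b),\qquad\text{and}\qquad \alpha x=\sum_{S\in\mathcal S}\alpha(S)\,z_S\quad\forall\alpha\in\mathbb R^V. \tag{2}$$

We then call $z$ the *image* of $x$. By Lemma 4, the point $x^*$ has an image $z^*\in P(\bar G,\bar a,b)$.

**Theorem 7** (Espinoza, Goycoolea and Moreno [5, Theorem 22]). *Let $(G,a,b)$ be an acyclic instance and let $x^*\in P(G,a,b)$. Let $(\bar G,\bar a,b)$ and $z^*$ result from shrinking the canonical partition $\mathcal S$. In each class $S$ fix a vertex $i_S$ that either belongs to $B[x^*]$ or is entered by no arc from $S$. Suppose that $\bar\alpha z\le\beta$ is valid for $(\bar G,\bar a,b)$ and weight-balanced with respect to $z^*$, and put*

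$$\alpha_i=\begin{cases}\bar\alpha_S&\text{if } i=i_S \text{ for some } S\in\mathcal S,\\ 0&\text{otherwise.}\end{cases}$$

*Then $\alpha x\le\beta$ is valid for $(G,a,b)$ and weight-balanced with respect to $x^*$, and $\alpha x^*=\bar\alpha z^*$.*

**Proof.** If $i_S\notin B[x^*]$, some arc $(j,i_S)$ has $x^*_j=x^*_{i_S}$. By the choice of $i_S$, the vertex $j$ lies in a class $T\ne S$. Then $(T,S)$ is an arc of $\bar G$ with $z^*_T=z^*_S$, so $S\notin B[z^*]$ and $\alpha_{i_S}=\bar\alpha_S\le0$. Hence $\alpha x\le\beta$ is weight-balanced.

Since $\alpha(S)=\bar\alpha_S$, (2) gives $\alpha x^*=\bar\alpha z^*$. It also shows that a feasible point $x$ that is constant on each class has a feasible image $z$, so that $\alpha x=\bar\alpha z\le\beta$. By Proposition 5, the inequality is valid. □

## 5. Maximally violated inequalities

The proof of the shrinking theorem is complete. In this section we recover from Proposition 5 the rest of the claim that shrinking is safe, which in [5] rests on Theorems 15 and 20 and Corollary 1.

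Following [5], a valid inequality with $\alpha\neq0$ is *maximally violated* by $x^*$ if it maximizes $(\alpha x^*-\beta)/\|\alpha\|_1$. Put

$$v=\max\{\alpha x^*-\beta:\ \alpha x\le\beta \text{ is valid},\ \|\alpha\|_1\le1\},$$

and define $\bar v$ in the same way for $(\bar G,\bar a,b)$ and $z^*$. All these maxima exist by compactness, since the smallest valid $\beta$ depends continuously on $\alpha$. Clearly $v\ge0$. When $v>0$, that is, when $x^*$ can be cut off, the inequalities attaining $v$ are the maximally violated ones, scaled to $\|\alpha\|_1=1$.

The proof below moves positive coefficients onto break-points, an operation taken from [5, Proposition 14].

**Corollary 8.** *Let $(G,a,b)$ be an acyclic instance and let $x^*\in P(G,a,b)$. Then $v=\bar v$. Moreover, some maximally violated inequality is weight-balanced with respect to $x^*$.*

**Proof.** Let $\alpha x\le\beta$ attain $v$, and put $\bar\alpha_S=\alpha(S)$. By (2), $\bar\alpha z\le\beta$ is valid for the shrunken instance and $\bar\alpha z^*=\alpha x^*$. As $\|\bar\alpha\|_1\le\|\alpha\|_1$, we obtain $v\le\bar v$.

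Conversely, let $\bar\alpha z\le\beta$ attain $\bar v$. In each class $S$ pick any vertex $i$. If $\bar\alpha_S\le0$, let $r(S)=i$. Otherwise let $r(S)$ be a break-point given by (1) for $x^*$ and $i$. In both cases $\bar\alpha_Sx_{r(S)}\le\bar\alpha_Sx_i$ on $P(G,a,b)$, with equality at $x^*$. Define $\alpha'$ by

$$\alpha' x=\sum_{S\in\mathcal S}\bar\alpha_S\,x_{r(S)}.$$

Then $\alpha'x\le\beta$ is weight-balanced, $\alpha'x^*=\bar\alpha z^*$ and $\|\alpha'\|_1\le\|\bar\alpha\|_1$. A feasible point $x$ that has an image $z$ satisfies $\alpha'x\le\bar\alpha z\le\beta$, so the inequality is valid by Proposition 5. Hence $v=\bar v$, and a weight-balanced inequality attains this value.

This also proves the second assertion when $v>0$, so let $v=0$. If $B[x^*]=V$, every inequality is weight-balanced. Otherwise take $i\notin B[x^*]$, and take $k$ as in (1) for $x^*$ and $i$. The inequality $x_k-x_i\le0$ is valid, weight-balanced and tight at $x^*$. Since no valid inequality cuts off $x^*$, it is maximally violated. □

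When $v>0$, the two constructions in this proof carry maximally violated inequalities of either instance to maximally violated inequalities of the other. The map of Theorem 7 does the same for the inequalities to which it applies, since it changes neither the violation nor the norm.

## 6. Final remarks

Proposition 5 uses only one property of the knapsack constraint: it stays satisfied when a variable drops from one to zero. The results and proofs are therefore unchanged for several knapsack constraints with non-negative coefficients, as in the experiments of [5].

Proposition 5 also explains the choice of the canonical partition. Assume, as in [5], that the vertices reached by any one vertex have total weight at most $b$. Then the proposition fails for every partition that merges two vertices $i$ and $j$ from different classes. Indeed, say that $k\in B[x^*]$ reaches $i$ but not $j$. The weight-balanced inequality $x_k-x_j\le0$ holds at every feasible point with $x_i=x_j$. Yet it is violated by the incidence vector of the set of vertices reached by $k$, which is feasible.
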